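# The Price of Differential Privacy in Cross-Silo Learning with Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private learning when $N$ silos hold different features of the same $M$ individuals. Clients trust the hub of their own silo, and no silo trusts the others. For every fixed $N\ge2$, we show that the optimal excess risk of a linear model with a convex Lipschitz loss is $1/(\varepsilon^{N-1}\sqrt M)$, up to logarithmic factors and with no dependence on the number of features. Our algorithm attains this rate while exchanging one bit per sample and silo. Our lower bound holds for any number of rounds of interaction. It also determines the dependence on $\varepsilon$ of the error of the private $N$-party inner product. As a consequence, splitting data by features can cost exponentially more samples than splitting it by individuals.

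## 1 Introduction

Information about one person is often spread over several organizations. Federated learning lets them train a joint model without pooling their records. In the *horizontal* setting, the participants hold complete records of different people. In the *vertical* setting, they hold different features of the same people.

As an example, take a hospital network, a pharmacy chain, and an insurer that want to predict treatment costs for their common customers. Each organization is a *silo*. Its records are stored at many branches, or *clients*, and a *hub* coordinates these branches. Training requires the silos to exchange per-customer embeddings, which can reveal the underlying features. Each silo therefore asks that everything it sends to the others be differentially private.

The cost of privacy is understood under other trust assumptions. For linear models with convex Lipschitz losses, a trusted curator can reach excess risk $\tilde O(1/\sqrt{\varepsilon M})$ in any dimension [2]. If each person randomizes their own complete record of $D$ features, excess risk $O(\sqrt D/(\varepsilon\sqrt M))$ is attainable [10]. For vertically partitioned data, the optimal rate has, to our knowledge, remained open. With three or more silos, it was not known even for counting the people who have a given attribute in every silo.

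There are two obstacles. On the algorithmic side, noise added to an embedding passes through a nonlinear loss and biases the gradient. On the lower-bound side, each silo sees an entire column of the data and may send any private function of it, over any number of rounds. Arguments that treat one record at a time do not capture such protocols.

Our starting point is the Tiered Decentralized Coordinate Descent (TDCD) algorithm of Das, Castiglia, Wang, and Patterson [9]. A TDCD client computes its partial derivative from a local view of the model. Its own embedding is exact, and the other embeddings are replaced by copies received earlier. The result goes only to the client's own hub, which aggregates it. Das et al. use this structure to save communication and do not study differential privacy. We replace the stale copies by randomized ones. Each partial derivative then contains $N-1$ randomized factors instead of $N$, and the hub protects the remaining factor cheaply, after aggregation. We prove that no protocol can improve on the resulting exponent.

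This paper makes three contributions.

1. We give a private algorithm with excess risk $\tilde O\big((9/\varepsilon)^{N-1}/\sqrt M\big)$ for every convex Lipschitz loss, in every dimension.
2. We show that estimating an $N$-way correlation to accuracy $\alpha$ requires $\Omega\big((3\varepsilon)^{-2(N-1)}/(N^2\alpha^2)\big)$ samples under any interactive protocol.
3. We transfer this bound to learning, losing only a polynomial in $N$. With many silos, the sample complexity is exponential in a power of $1/\alpha$.

### 1.1 Related Work

Several vertical federated learning methods obtain privacy by perturbing the exchanged quantities [7, 14, 22]. Wu et al. [23] release perturbed data for linear regression. These works do not establish minimax rates. The local views used by TDCD also appear in the single-tier method of Liu et al. [18].

McGregor et al. [19] proved that two parties cannot privately compute an inner product of length $M$ with error below $\tilde\Omega(\sqrt M)$. Haitner et al. [13] removed the logarithmic loss. Chakraborty, Auddy, and Cai [5] found minimax rates for a correlation between two servers, of order $1/(\varepsilon\sqrt M)$ for equal budgets. Their interactive estimator combines one server's raw data with the other's randomized data. Hadar et al. [12] solved the analogous two-party problem under a communication constraint. These are the closest results to ours, and we make no claim of novelty for the two-party correlation rate.

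For many parties, Kairouz, Oh, and Viswanath [17] showed that randomized response is optimal when each party holds a single bit. Applying their result one sample at a time gives a sample lower bound of order only $\varepsilon^{-N}/\alpha$ for fixed $N$. Amorino and Gloter [1] study a model in which every component of every record is randomized separately. There the effective sample size is $M\varepsilon^{2N}$. Their lower bounds do not apply when hubs can aggregate. Dagan and Feldman [8] prove exponential lower bounds for locally private linear learning without interaction. In that model interaction removes the difficulty, whereas in ours it does not.

Our algorithm uses several known tools. These are random Fourier features [20], tree aggregation [6, 11] and its use in gradient methods [16], and the observation that isotropic noise has a dimension-free effect on linear predictions [15, 21]. The main new argument is Lemma 3.

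### 1.2 Paper Outline

Section 2 defines the problem. Section 3 gives the algorithm, and Section 4 states its guarantee. Section 5 states the lower bounds, and Section 6 concludes. Appendix A contains the proofs of the theorems.

## 2 System Model and Problem Formulation

### 2.1 System Architecture and Training Data

There are $N\ge2$ silos and $M\ge2$ samples. Sample $p$ has features $X^{(p)}=(X_1^{(p)},\dots,X_N^{(p)})\in\mathbb R^D$ and a label $y^{(p)}$. The block $X_j^{(p)}$ has Euclidean norm at most one and is stored by one client of silo $j$. As in [9], labels are available in every silo.

A *protocol* is a bounded sequence of messages broadcast by the hubs. The earlier messages determine who speaks next. Each message is a function of the earlier messages, the labels, and the sender's features and private coins. We write $\Pi$ for the transcript. The *view* of a silo consists of $\Pi$, its data, and its coins.

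A protocol is **$(\varepsilon,\delta)$-private** if, for any two datasets that differ in a single block $X_j^{(p)}$, the corresponding transcripts satisfy

$$\Pr[\Pi\in A]\le e^\varepsilon\Pr[\Pi'\in A]+\delta\qquad\text{for every event }A.$$

This is the usual information-theoretic notion of multi-party privacy [3, 17, 19]. It protects each silo even if all the others collude. Such a coalition sees every inter-silo message, so assuming broadcast loses no generality. We take $0<\varepsilon\le1$ unless stated otherwise.

### 2.2 Model Formulation and Loss Function

The model is $\theta=(\theta_1,\dots,\theta_N)$, and silo $j$ produces the embedding $\Phi_j=\langle\theta_j,X_j\rangle$. The samples are independent draws from an unknown distribution. The objective is

$$\mathcal L(\theta)=\mathbb E\,\ell\Big(\sum_{j=1}^N\langle\theta_j,X_j\rangle,\;y\Big).$$

Each silo outputs a block $\hat\theta_j$, which may be any function of its view. The *excess risk* is $\mathbb E\,\mathcal L(\hat\theta)-\min_\theta\mathcal L(\theta)$. Our lower bound allows the blocks to remain secret, while our algorithm allows them to be published.

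## 3 Proposed Algorithm

Table 1 lists the parameters.

**Table 1.** Parameters of Algorithm 1.

| Symbol | Value | Role |
|---|---|---|
| $h$ | $\tanh(\varepsilon/4)$ | Largest bias of an exchanged bit |
| $\Lambda$ | $(12/\pi)\ln M$ | Normalization of the frequency distribution |
| $G$ | $\Lambda(2/h)^{N-1}$ | Bound on the gradient estimates |
| $H$ | $\lfloor\log_2M\rfloor+1$ | Number of aggregation levels |
| $\eta$ | $1/\big(G\sqrt M\,\ln^{1/4}(1/\delta)\big)$ | Learning rate |
| $\sigma$ | $9\eta G\sqrt{H\ln(1/\delta)}/\varepsilon$ | Scale of the noise added by the hubs |

A *dyadic interval* is a subset of $\{1,\dots,M\}$ of the form $\{(i-1)2^k+1,\dots,i2^k\}$. Each index lies in at most $H$ of them. The binary expansion of $p-1$ gives a partition $\mathcal D(p)$ of $\{1,\dots,p-1\}$ into at most $H$ dyadic intervals.

Each round uses the following independent public random variables.

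- A threshold $\kappa\in[-\infty,\infty]$ with $\Pr[\kappa\le u]=(1+\ell'(u,y^{(p)}))/2$ for real $u$. Here $\ell'$ is the right derivative, which is nondecreasing and lies in $[-1,1]$ for a convex 1-Lipschitz loss.
- A frequency $\omega$, exponentially distributed with rate $\lambda$, where $\ln\lambda$ is uniform on $[-\ln M,\,5\ln M]$.
- Phases $\varphi_1,\dots,\varphi_N$, each uniform on $[0,2\pi)$.

**Algorithm 1: Private Tiered Descent**

For $p=1,\dots,M$, draw $\kappa,\omega,\varphi_1,\dots,\varphi_N$, and do the following in every silo $j$.

1. The hub sends $\tilde\theta_j^{\,p}=-\sum_{I\in\mathcal D(p)}S_{j,I}$ to the client that holds sample $p$.
2. The client computes $\Phi_j=\langle\tilde\theta_j^{\,p},X_j^{(p)}\rangle$ and draws a bit $r_j\in\{\pm1\}$ with mean $h\cos(\omega\Phi_j+\varphi_j)$.
3. The hubs exchange the bits and forward them to these clients.
4. The client sends $g_j^p=c_jX_j^{(p)}$ to its own hub. If $|\kappa|>M^2$, then $c_j=-\operatorname{sign}\kappa$. Otherwise,
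$$c_j=G\Big(\prod_{l\ne j}r_l\Big)\sin\Big(\omega(\Phi_j-\kappa)-\sum_{l\ne j}\varphi_l\Big).\tag{1}$$
5. For each dyadic interval $I$ ending at $p$, the hub forms $S_{j,I}$ by adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of $\eta\sum_{p'\in I}g_j^{p'}$.

Hub $j$ outputs $\hat\theta_j=\frac1M\sum_p\tilde\theta_j^{\,p}$.

Equation (1) is the private counterpart of the local view in TDCD. The client's own embedding enters exactly, and every other embedding is represented by one bit. A complex exponential turns the sum of the embeddings into a product, so independent randomization in different silos adds no bias. The distribution of $(\kappa,\omega)$ combines these exponentials into a close approximation of $\ell'$.

Step 5 is needed even if the model is never published. Later bits depend on the model, and the model depends on earlier samples.

**Remark 1.** Apart from shared randomness, only the bits $r_j$ have to cross silo boundaries. We nevertheless include the sums $S_{j,I}$ in the transcript when proving privacy.

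## 4 Convergence Analysis

We make three standard assumptions.

**Assumption 1.** The features satisfy $\|X\|\le1$ almost surely.

**Assumption 2.** For every $y$, the function $\ell(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$.

**Assumption 3.** The objective is finite and has a minimizer $\theta^*$ with $\|\theta^*\|\le1$.

**Theorem 1.** *For $0<\delta\le1/e$, Algorithm 1 is $(\varepsilon,\delta)$-private. Under Assumptions 1–3,*

$$\mathbb E\,\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\frac{12\,\ln M\,\ln^{1/4}(1/\delta)}{\sqrt M}\Big(\frac9\varepsilon\Big)^{N-1},\tag{2}$$

*provided that the right-hand side is at most one.*

If the right-hand side exceeds one, the zero model already satisfies (2). The bound does not depend on the number of features or clients, and it does not require a smooth loss. It does grow by a factor of order $1/\varepsilon$ with each additional silo. We show next that this growth is unavoidable.

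## 5 Lower Bounds

Throughout this section, we assume

$$0\le\delta\le\frac{\varepsilon^{2N}}{100NM^2},\tag{3}$$

and we set

$$\rho_*=\min\Big\{\frac12,\ \frac1{4N(3\varepsilon)^{N-1}\sqrt M}\Big\}.$$

When $M\ge\varepsilon^{-2(N-1)}$, condition (3) holds for every $\delta\le1/(100NM^4)$. Such a choice of $\delta$ need cost only a logarithmic factor in (2).

### 5.1 Correlations and Inner Products

Suppose that each silo holds one bit $x_j\in\{\pm1\}$ per sample. Define

$$P_\rho(x)=2^{-N}\Big(1+\rho\prod_{j}x_j\Big),\qquad Z=\sum_{p}\prod_jx_j^{(p)}.$$

The parameter $\rho$ is the $N$-way correlation, and $Z$ is the $N$-party inner product.

**Theorem 2.** *Consider any $(\varepsilon,\delta)$-private protocol with $\delta$ as in (3).*

*(a) For $0\le\rho\le1/2$, the views of any one silo under $P_\rho^{\otimes M}$ and $P_{-\rho}^{\otimes M}$ have total variation distance at most*

$$2\rho N(3\varepsilon)^{N-1}\sqrt M.$$

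*(b) For every estimate $\hat Z$ computed from the view of one silo, there is a dataset on which $\mathbb E|\hat Z-Z|\ge M\rho_*/4-\sqrt M$.*

A two-round protocol matches this bound. Let $\nu=\tanh(\varepsilon/2)$. Each silo $j\ge2$ publishes bits $r_j^{(p)}$ with mean $\nu x_j^{(p)}$. Silo 1 adds Laplace noise of scale $2/\varepsilon$ to $\sum_px_1^{(p)}\prod_{j\ge2}r_j^{(p)}$, divides by $\nu^{N-1}$, and publishes the result. This protocol is $(\varepsilon,0)$-private, and its expected error is at most $(\sqrt M+2/\varepsilon)/\nu^{N-1}$. Hence, for fixed $N$, sufficiently small $\varepsilon$, and $M\ge\varepsilon^{-2(N-1)}$, the optimal error is $\Theta(\sqrt M/\varepsilon^{N-1})$.

**Remark 2.** For $\delta=0$, Theorem 2 also gives the exact exponential rate in $N$ at every fixed $\varepsilon>0$. Divide the silos into $B=\lfloor\sqrt N\rfloor$ groups of size at least $s=\lfloor N/B\rfloor$. Let one party simulate each group by splitting each of its input bits into uniformly random bits with that product. This turns $P_\rho$ on $B$ bits into $P_\rho$ on $N$ bits.

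With all other bits fixed, the likelihood of a transcript depends on the group's bits for one sample through a factor $\prod_j(1+b_jx_j)$, where $|b_j|\le\nu$. Its average over bits with product $w$ is $1+w\prod_jb_j$. The simulated protocol is therefore $(\varepsilon',0)$-private with $\tanh(\varepsilon'/2)=\nu^s$.

By Theorem 2(a) for $B$ parties, estimating $\rho$ to small accuracy $\alpha$ requires $\coth(\varepsilon/2)^{2N-O(\sqrt N)}/\alpha^2$ samples. Randomized response in every silo uses $O(\coth(\varepsilon/2)^{2N}/\alpha^2)$.

### 5.2 Learning

**Theorem 3.** *Let $\ell(u,y)=|u-y|$, and let each silo hold one feature. For every $(\varepsilon,\delta)$-private protocol with $\delta$ as in (3), there is a distribution satisfying Assumptions 1–3 on which the excess risk is at least $\rho_*/(36N^{5/2})$.*

Theorems 1 and 3 together give the rate.

**Corollary 1.** *Let $\alpha\le1/(100N^{5/2})$, and let $\delta>0$ satisfy (3). Guaranteeing excess risk $\alpha$ under Assumptions 1–3 requires*

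$$M\ge\frac1{144^2N^7\alpha^2}\Big(\frac1{3\varepsilon}\Big)^{2(N-1)}.$$

*Up to a factor polynomial in $N$ and $\ln(1/(\alpha\varepsilon\delta))$, a sample size of $\alpha^{-2}(9/\varepsilon)^{2(N-1)}$ is sufficient.*

**Remark 3.** Fix $\varepsilon\le1/6$ and take $N=\lfloor(100\alpha)^{-2/5}\rfloor$. Then every protocol needs $\exp(\Omega(\alpha^{-2/5}))$ samples as $\alpha\to0$. The hard problem has only $N$ features, so $O(N/(\varepsilon^2\alpha^2))$ samples suffice if each individual randomizes their own complete record [10].

**Remark 4.** The lower bounds concern information-theoretic privacy against collusion. Under cryptographic assumptions, or with an honest majority and private channels, the silos can simulate a trusted curator. Corollary 1 measures how much those assumptions save.

## 6 Conclusion

We have determined the minimax rate of private convex learning of linear models on vertically partitioned data, up to logarithmic factors, for every fixed number of silos. Privacy reduces the effective sample size from $M$ to $M\varepsilon^{2(N-1)}$. The local views and hub aggregation of TDCD are enough to attain this rate, and further interaction cannot improve it.

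Our bounds for learning differ in the constant in the base of the exponential. They are also worst-case over the loss, and particular losses may admit better rates. We leave both questions open.

## Appendix A. Proofs of the Theorems and Supporting Lemmas

We write $\odot$ for the entrywise product of vectors or matrices. By the Schur product theorem, $A\succeq A'\succeq0$ and $B\succeq B'\succeq0$ imply $A\odot B\succeq A'\odot B'\succeq0$.

We also use the standard *product property* of protocols. Suppose that the silos' inputs are independent. Then, conditionally on any prefix of the transcript, their pairs (input, coins) remain independent, and each message changes only the conditional law of its sender's pair. This follows by induction, because a message is a function of the prefix and of the sender's pair.

### A.1 Proofs of Supporting Lemmas

The first lemma shows that the clients jointly estimate an approximate subgradient.

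**Lemma 1.** *Condition on everything before round $p$ and on the sample $(X,y)=(X^{(p)},y^{(p)})$. Let $u=\langle\tilde\theta^{\,p},X\rangle$. There is a number $\psi\in[-1,1]$ such that $\mathbb E\,g^p=\psi X$ and, for all $|u^*|\le1$,*

$$\ell(u,y)-\ell(u^*,y)\le\psi\,(u-u^*)+\frac3M+\frac{u^2}{2M^2}.$$

*Proof.* For almost every $v$, we have $\ell'(v,y)=\mathbb E\operatorname{sign}(v-\kappa)$. Integrating gives

$$\ell(u,y)-\ell(u^*,y)=\mathbb E\big[\,|u-\kappa|-|u^*-\kappa|\,\big],$$

where the bracket means $\mp(u-u^*)$ when $\kappa=\pm\infty$. It suffices to prove the claim for this bracket with $\kappa$ fixed, and then to average over $\kappa$.

If $|\kappa|>M^2$, take $\psi=-\operatorname{sign}\kappa$. The bracket exceeds $\psi(u-u^*)$ by at most $2(|u|-M^2)_+\le u^2/(2M^2)$.

Now let $|\kappa|\le M^2$ and $v=u-\kappa$. Given $\omega$, the pairs $(r_l,\varphi_l)$ are independent, and

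$$\mathbb E\big[r_le^{-i\varphi_l}\big]=h\,\mathbb E\big[\cos(\omega\Phi_l+\varphi_l)e^{-i\varphi_l}\big]=\tfrac h2e^{i\omega\Phi_l}.$$

By (1), $c_j$ is the imaginary part of $Ge^{i\omega(\Phi_j-\kappa)}\prod_{l\ne j}r_le^{-i\varphi_l}$. Hence $\mathbb E[c_j\mid\omega]=\Lambda\sin(\omega v)$ for every $j$. Since $\mathbb E[\sin(\omega v)\mid\lambda]=\lambda v/(\lambda^2+v^2)$, all the $c_j$ have the same mean,

$$\psi=\frac2\pi\int_{1/M}^{M^5}\frac v{\lambda^2+v^2}\,d\lambda .$$

The same expression integrated over $(0,\infty)$ equals $\operatorname{sign}v$. Thus $|\psi|\le1$. Bounding the two omitted ranges gives

$$|v|-\psi v\le\frac1M+\frac{v^2}{M^5}\le\frac3M+\frac{2u^2}{M^5}\le\frac3M+\frac{u^2}{2M^2}.$$

Combining this with $|u^*-\kappa|\ge\psi(u^*-\kappa)$ proves the claim. ∎

The next lemma describes the second moments of bits that are hard to predict from one another.

**Lemma 2.** *Let $x\in\{\pm1\}^n$ be random with mean $m$. Suppose that $\mathbb E\big[(\mathbb E[x_p\mid x_{-p}])^2\big]\le\gamma^2\le1/2$ for every $p$, and put $q=5\gamma^2$. Then $\mathbb E\,xx^\top-I=U+W$ for symmetric matrices $U,W$ with*

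$$U\succeq mm^\top,\qquad\max_{p,p'}|U_{pp'}|\le q,\qquad\|W\|_{\rm op}\le1,\qquad\|W\|_F^2\le nq.$$

*Proof.* Let $C$ be the covariance matrix of $x$. For every vector $v$ and index $p$,

$$v^\top Cv\ge\mathbb E\operatorname{Var}(\langle v,x\rangle\mid x_{-p})\ge(1-\gamma^2)v_p^2.$$

So $C$ is invertible. Taking $v=C^{-1}e_p$ gives $(C^{-1})_{pp}\le1/(1-\gamma^2)\le1+2\gamma^2$. Since $C_{pp}\le1$, every diagonal entry of $C+C^{-1}-2I$ is at most $2\gamma^2$.

Split $C-I=W+V$ spectrally. The matrix $W$ corresponds to the eigenvalues of $C$ in $(0,2]$, and $V\succeq0$ to those above 2. Then $\|W\|_{\rm op}\le1$. The quantity $2(\lambda-1)^2/\lambda$ is at least $(\lambda-1)^2$ for $\lambda\le2$ and at least $\lambda-1$ for $\lambda>2$. Therefore

$$W^2+V\preceq2(C+C^{-1}-2I).$$

It follows that $(W^2)_{pp}\le4\gamma^2$ and $V_{pp}\le4\gamma^2$. Jensen's inequality gives $m_p^2\le\gamma^2$. The matrix $U=V+mm^\top$ is positive semidefinite with diagonal at most $q$, so all its entries are at most $q$ in absolute value. ∎

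We now bound what a silo can learn about $Z$. The difficulty comes from pairs of samples whose conditional correlation is much larger than $\varepsilon^2$. On a single transcript, their contribution can be too large. We use a stopping time to show that it cancels on average.

**Lemma 3.** *Suppose that each silo holds $n\le M$ bits, and that all bits are independent and uniform. For every $(\varepsilon,\delta)$-private protocol with $\delta$ as in (3),*

$$\mathbb E\big[(\mathbb E[Z\mid\text{view of silo }1])^2\big]\le N^2n\,(3\varepsilon)^{2(N-1)}.$$

*Proof.* We may assume $n\ge1$. Put $\gamma^2=\varepsilon^2/2$, $q=5\gamma^2$, and $\nu=\tanh(\varepsilon/2)$.

*Step 1: Lemma 2 applies to almost every transcript.* Fix $j$ and $p$. Let $b$ be the conditional mean of $x_j^{(p)}$ given $\Pi$ and all other bits. By the product property, $b$ is also its conditional mean given $\Pi$ and the other bits of silo $j$.

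Fix all other bits, and let $f_\pm$ be the densities of $\Pi$ when $x_j^{(p)}=\pm1$. Then $b=(f_+-f_-)/(f_++f_-)$. Since $(1+\nu)/(1-\nu)=e^\varepsilon$, privacy gives

$$\mathbb E(|b|-\nu)_+=\frac{1-\nu}2\int\big[(f_+-e^\varepsilon f_-)_++(f_--e^\varepsilon f_+)_+\big]\le\delta.$$

We also have $b^2\le\varepsilon^2/4+2(|b|-\nu)_+$. By Markov's inequality, $\mathbb E[b^2\mid\Pi]>\gamma^2$ with probability at most $8\delta/\varepsilon^2$. Call $\Pi$ *bad* if this happens for some $(j,p)$, and *good* otherwise. By a union bound and (3),

$$n^2\Pr[\Pi\text{ is bad}]\le0.08\,n\,\varepsilon^{2(N-1)}.\tag{4}$$

Let $\Pi_t$ denote the first $t$ messages. For an ordered pair $e=(p,p')$, define

$$R_j^t(e)=\mathbb E\big[x_j^{(p)}x_j^{(p')}\mid\Pi_t\big]-\mathbf 1\{p=p'\},\qquad Y^t(e)=\prod_jR_j^t(e).$$

We omit $t$ for the final values. Both quantities vanish when $p=p'$. For $p\ne p'$, the product property gives $Y^t(e)=\mathbb E\big[\prod_jx_j^{(p)}x_j^{(p')}\mid\Pi_t\big]$. Thus $R_j^t(e)$ and $Y^t(e)$ are martingales in $[-1,1]$ that start at zero.

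On a good transcript, Lemma 2 gives $R_j=U_j+W_j$, with $m_j=\mathbb E[x_j\mid\Pi]$.

*Step 2: pairs that become large contribute little on average.* Let $\tau_e$ be the first time at which $|R_j^t(e)|>3q$ for some $j$. Let $\mathcal E$ be the random set of pairs for which such a time exists.

On a good transcript,

$$(|R_j(e)|-2q)_+\le(|W_j(e)|-q)_+\le\frac{W_j(e)^2}{4q}.$$

Summing over $e$, and using (4) for bad transcripts, we obtain

$$\mathbb E\sum_e(|R_j(e)|-2q)_+\le\frac n4+0.08n\le\frac n3.$$

The process $(|R_j^t(e)|-2q)_+$ is a nonnegative submartingale, and $a\le3(a-2q)$ whenever $a>3q$. Optional stopping therefore gives

$$\mathbb E\sum_{e\in\mathcal E}\max_j|R_j^{\tau_e}(e)|\le Nn,\qquad\text{and hence}\qquad\mathbb E|\mathcal E|\le\frac{Nn}{3q}.\tag{5}$$

Only one silo's conditional law changes at time $\tau_e$. The other $N-1$ factors of $Y^{\tau_e}(e)$ are thus at most $3q$ in absolute value. Using $\mathbb EY(e)=0$, optional stopping for $Y^t(e)$, and (5), we get

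$$\mathbb E\sum_{e\notin\mathcal E}Y(e)=-\mathbb E\sum_{e\in\mathcal E}Y^{\tau_e}(e)\le Nn(3q)^{N-1}.\tag{6}$$

*Step 3: the remaining pairs.* Fix a good transcript. Expand $Y=\prod_j(U_j+W_j)$ entrywise, grouping the terms by the first two indices at which $W$ is chosen:

$$Y=\prod_jU_j+\sum_jW_j\prod_{l\ne j}U_l+\sum_{j<l}W_jW_l\prod_{k<l,\,k\ne j}U_k\prod_{k>l}R_k.\tag{7}$$

Let $\Gamma=\sum_e\prod_jU_j(e)$, where the sum is over all pairs. We sum the three parts of (7) over $e\notin\mathcal E$.

The first part contributes at least $\Gamma-|\mathcal E|q^N$.

For the second part, fix $j$. The matrix $\bigodot_{l\ne j}U_l$ is positive semidefinite with trace at most $nq^{N-1}$. Since $\|W_j\|_{\rm op}\le1$, the sum over all pairs is at least $-nq^{N-1}$. Because $|w|\le q+w^2/(4q)$, removing the pairs in $\mathcal E$ changes the sum by at most $q^{N-1}(q|\mathcal E|+n/4)$.

In the third part, every factor other than $W_j$ and $W_l$ is at most $3q$ in absolute value. By Cauchy–Schwarz, each choice of $j<l$ contributes at most $nq(3q)^{N-2}$ in absolute value.

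Together, these bounds give

$$\Gamma\le\sum_{e\notin\mathcal E}Y(e)+(N+1)|\mathcal E|q^N+\frac54Nnq^{N-1}+\binom N2nq(3q)^{N-2}.\tag{8}$$

*Step 4: the view of silo 1.* Let $v=m_2\odot\dots\odot m_N$. By the product property, the conditional mean of $Z$ given this view is $\langle x_1,v\rangle$. Its second moment given $\Pi$ is $v^\top(I+R_1)v$. On a good transcript, $vv^\top\preceq\bigodot_{l\ge2}U_l$, so

$$v^\top(I+R_1)v\le2\|v\|^2+v^\top U_1v\le2nq^{N-1}+\Gamma.$$

On a bad transcript, $v^\top(I+R_1)v\le n^2\le\sum_{e\notin\mathcal E}Y(e)+2n^2$.

Take expectations and apply (4), (5), (6), and (8). Since $\varepsilon^{2(N-1)}\le q^{N-1}\le(3q)^{N-1}/3$, the result is at most

$$n(3q)^{N-1}\Big[N+\frac{N(N-1)}6+\frac13\Big(\frac{N(N+1)}3+\frac{5N}4+2.16\Big)\Big].$$

The bracket is at most $1.2N^2$ for $N\ge2$. Finally, $3q=7.5\varepsilon^2$ and $1.2\cdot7.5^{N-1}\le9^{N-1}$. ∎

### A.2 Proof of Theorem 1

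*Privacy.* Change one block $X_j^{(p)}$. Every iterate $\tilde\theta^{\,p'}$ is a function of the transcript so far. Given that transcript, the only messages whose laws can change are the bit $r_j$ of round $p$ and the at most $H$ sums $S_{j,I}$ with $p\in I$.

The bit is $(\varepsilon/2,0)$-private, because $(1+h)/(1-h)=e^{\varepsilon/2}$. Each sum has sensitivity at most $2\eta G$.

We use three facts about zero-concentrated differential privacy (zCDP) from [4]:

- The Gaussian mechanism with sensitivity $\Delta$ and scale $\sigma$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- A $\zeta$-zCDP mechanism is $(\zeta+2\sqrt{\zeta\ln(1/\delta)},\delta)$-private.

Here $\zeta=2H\eta^2G^2/\sigma^2=2\varepsilon^2/(81\ln(1/\delta))$, so the sums are jointly $(\varepsilon/2,\delta)$-private. Composing with the bit, which precedes them, proves the privacy claim.

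*Accuracy.* Let $\beta=G\ln^{1/4}(1/\delta)/\sqrt M$. Since $8/\varepsilon\le2/h\le9/\varepsilon$, the right-hand side of (2) is at least $3\beta$. In particular, $\beta\le1$. Moreover, $9H\le18\log_2M\le8\Lambda\le\varepsilon G$, which gives $\sigma\sqrt H\le\beta$.

Define the virtual model $\theta^p=-\eta\sum_{p'<p}g^{p'}$ and the noise $\xi^p=\tilde\theta^{\,p}-\theta^p$. The vector $\xi^p$ is a sum of at most $H$ of the independent Gaussian vectors, and it is independent of sample $p$. Hence

$$\mathbb E\langle\xi^p,X^{(p)}\rangle^2\le H\sigma^2\le\beta^2.$$

Since $\|g^p\|\le G$, we have $\|\theta^p\|\le\eta MG\le\sqrt M$. Therefore $\mathbb E\langle\tilde\theta^{\,p},X^{(p)}\rangle^2\le2M+2\le4M$. Lemma 1 with $u^*=\langle\theta^*,X^{(p)}\rangle$ now yields

$$\mathbb E\,\mathcal L(\tilde\theta^{\,p})-\mathcal L(\theta^*)\le\mathbb E\langle g^p,\theta^p-\theta^*\rangle+\beta+\frac5M.$$

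Expanding $\|\theta^{p+1}-\theta^*\|^2$ and summing over $p$ gives

$$\frac1M\sum_p\langle g^p,\theta^p-\theta^*\rangle\le\frac1{2\eta M}+\frac{\eta G^2}2\le\beta.$$

Since $5/M\le\beta$, convexity of $\mathcal L$ bounds the excess risk of $\hat\theta$ by $3\beta$. ∎

### A.3 Proof of Theorem 2

By symmetry, it suffices to consider silo 1. Let $A$ be an event determined by its view, and let $F(\rho)$ be the probability of $A$ under $P_\rho^{\otimes M}$. This is a polynomial in $\rho$. For $|\rho|\le1/2$ and small $t$,

$$P_{\rho+t}=\tfrac12P_{2\rho}+\tfrac12P_{2t}.$$

Generate each sample from this mixture. Condition on the set $J$ of samples drawn from the second component, and on the values of all other samples. The law of this information does not depend on $t$. What remains is a private protocol on the samples in $J$, and the conditional probability of $A$ is

$$\mathbb E_0\Big[\mathbf 1_A\prod_{p\in J}\Big(1+2t\prod_jx_j^{(p)}\Big)\Big],$$

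where $\mathbb E_0$ refers to uniform bits. Let $Z_J$ be the inner product restricted to $J$. The derivative of this expression at $t=0$ is

$$2\,\mathbb E_0[\mathbf 1_AZ_J]=\mathbb E_0[(2\cdot\mathbf 1_A-1)Z_J].$$

Condition on the view, and apply Cauchy–Schwarz and Lemma 3. The derivative is then at most $N(3\varepsilon)^{N-1}\sqrt M$ in absolute value. Averaging gives the same bound for $|F'(\rho)|$. Integrating over $[-\rho,\rho]$ proves (a).

For (b), the views under $\pm\rho_*$ are at distance at most $1/2$. Under one of the two distributions, the test $\hat Z\ge0$ therefore reports the wrong sign with probability at least $1/4$. For that distribution, $\mathbb E|\hat Z-\mathbb EZ|\ge M\rho_*/4$, while $\mathbb E|Z-\mathbb EZ|\le\sqrt M$. The claimed bound holds on average over datasets, and hence for some dataset. ∎

### A.4 Proof of Theorem 3

*Construction.* Write $X=s/\sqrt N$, $\theta=u/\sqrt N$, and $y=y'/N$. The loss is then $|\langle u,s\rangle-y'|/N$. Let $k=\lfloor N/2\rfloor$. For $x\sim P_\rho$, put $s_j=(1+x_j)/2$, and define

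$$\chi(s)=\begin{cases}1&\text{if }\sum_js_j\ge k+1,\\-1&\text{otherwise,}\end{cases}\qquad a_\rho=\mathbb E_\rho[\chi(s)s_j].$$

By symmetry, $a_\rho$ does not depend on $j$, and $|a_\rho|\le1/2$. Conditioning on $s_1=1$ shows that $a_\rho=a_0+\rho\mu$, where

$$\mu=2^{1-N}\sum_{i\ge k}(-1)^{N-1-i}\binom{N-1}i=(-1)^{N-1-k}\,2^{1-N}\binom{N-2}{k-1}.$$

The inequality $\binom n{\lfloor n/2\rfloor}\ge2^n/\sqrt{2(n+1)}$ gives $|\mu|\ge1/(3\sqrt N)$.

Each sample has one of $N+1$ equally likely types.

- Type 0 has $s$ as above and $y'=k$.
- Type 1 has $s=a_0e_1$ and $y'=1$.
- Type $j\ge2$ has $s=e_j$ and $y'=1$.

Assumptions 1 and 2 hold, and $N(N+1)\mathcal L$ equals

$$f_\rho(u)=\mathbb E_\rho|\langle u,s\rangle-k|+|1-a_0u_1|+\sum_{j\ge2}|u_j-1|.$$

Bound these terms from below by $\mathbb E_\rho[\chi(s)(\langle u,s\rangle-k)]$, by $1-a_0u_1$, and by $-a_\rho\sum_{j\ge2}(u_j-1)$, respectively. For a constant $C_\rho$, this gives

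$$f_\rho(u)\ge C_\rho+\rho\mu\,u_1\qquad\text{for all }u\in\mathbb R^N.\tag{9}$$

Equality holds when $u=(u_1,1,\dots,1)$ with $u_1\in[0,1]$. Indeed, at these points $\chi(s)$ agrees with the sign of every nonzero residual $\langle u,s\rangle-k$.

*Minimizers.* Let $0<|\rho|\le1/2$, so that every $s\in\{0,1\}^N$ has probability at least $2^{-N-1}$.

Suppose that $\rho\mu>0$, and consider $u=(0,1,\dots,1)$. The residual vanishes when $s_1=1$ and $\sum_{j\ge2}s_j=k$. In forming a subgradient, we may therefore replace $\chi=1$ on this event by any value in $[-1,1]$. This can lower the first coordinate of the subgradient by any amount up to

$$2^{-N}\binom{N-1}k\ge\frac{|\mu|}2\ge|\rho\mu|.$$

So that coordinate can be made zero. In every other coordinate, the type-0 term contributes at most $1/2$ in absolute value, which a subgradient of $|u_j-1|$ cancels. Thus $u$ is a global minimizer.

If $\rho\mu<0$, apply the same argument at $u=(1,\dots,1)$. The residual now vanishes when $s_1=1$ and $\sum_{j\ge2}s_j=k-1$. Replacing $\chi=-1$ on this event can raise the first coordinate by any amount up to $2^{-N}\binom{N-1}{k-1}\ge|\rho\mu|$. So this point is a global minimizer.

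In both cases $\|\theta^*\|\le1$, and Assumption 3 holds.

*Reduction to testing.* Take $\rho=\pm\rho_*$, and let $A=\{\hat u_1\ge1/2\}$. This event is determined by the view of silo 1. Conditionally on the types, all labels and all samples of nonzero type are fixed. The protocol is then a private protocol on at most $M$ samples from $P_\rho$, which we may pad with ignored samples. By Theorem 2(a), the probabilities of $A$ under the two signs differ by at most $1/2$.

By (9), $f_\rho(\hat u)-\min f_\rho\ge\rho_*|\mu|/2$ holds on $A$ when $\rho\mu>0$, and on the complement of $A$ when $\rho\mu<0$. One of these two events has probability at least $1/4$ under its distribution. For that distribution, the excess risk is at least

$$\frac{\rho_*|\mu|}{8N(N+1)}\ge\frac{\rho_*}{36N^{5/2}}.$$

∎
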